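# Sharp Robustness of Conditional GANs to Noisy Labels for Every Discriminator Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a labeled distribution, in the neural network distance of a discriminator class, from samples whose labels have passed through a known confusion matrix $C$. The existing approximation bounds for the Robust Conditional GAN (RCGAN) need a closure assumption on the class, and they multiply the whole sampling error by a norm $\kappa$ of $C^{-1}$. We construct a loss that approximates the clean distance with no closure assumption and no multiplicative factor. Its additive error is minimax optimal for every bounded class, every confusion matrix and every sample size, up to a factor depending only on the number of labels. The optimal error is a sum of Rademacher complexities, one for each eigenvector of the channel, at sample sizes reduced by the corresponding eigenvalues. For Lipschitz discriminators in dimension $d\ge3$ and symmetric binary noise, the guarantee improves from $\kappa^d\epsilon^{-d}$ samples to the optimal $\kappa^2\epsilon^{-d}$. A second loss has a guarantee with universal constants for any number of labels. We also find the exact condition under which the original population bounds hold, and the sharp form of their Jensen–Shannon version.

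## 1 Introduction

A conditional GAN learns from labeled examples to generate data of a requested class. When the labels are collected cheaply, many of them are wrong. In the standard model, a clean pair $(X,Y)\in\mathcal X\times[m]$ is drawn from $P$, and the learner sees $(X,\tilde Y)$, where $\mathbb P(\tilde Y=j\mid X,Y=y)=C_{yj}$ for a known row-stochastic matrix $C$. We write $\tilde P$ for the law of $(X,\tilde Y)$. A generator with law $Q$ is judged by the neural network distance [3] of a discriminator class $\mathcal F$,
$$d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|P(f)-Q(f)|,\qquad P(f)=\int f\,dP .$$

Thekumparampil, Khetan, Lin and Oh [1] introduced RCGAN, which minimizes $d_{\mathcal F}(\tilde P,\tilde Q)$. Let $C$ be invertible and put $\kappa=\max_j\sum_y|(C^{-1})_{jy}|$. Their main result [1, Theorem 2] is
$$d_{\mathcal F}(\tilde P,\tilde Q)\le d_{\mathcal F}(P,Q)\le\kappa\,d_{\mathcal F}(\tilde P,\tilde Q).\tag{1}$$
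It assumes that $\mathcal F$, apart from a summand that ignores the label, is closed under all linear maps of the label coordinate with $\ell_\infty$ operator norm one [1, Assumption 1]. For bounded discriminators that are $L$-Lipschitz in $p$ parameters, the finite sample form [1, Theorem 4] is
$$d_{\mathcal F}(\tilde P_n,\tilde Q_n)-\epsilon\le d_{\mathcal F}(P,Q)\le\kappa\big(d_{\mathcal F}(\tilde P_n,\tilde Q_n)+\epsilon\big).\tag{2}$$
Here $\tilde P_n,\tilde Q_n$ are empirical distributions, and (2) holds with high probability once $n\gtrsim p\epsilon^{-2}\log(pL/\epsilon)$.

The factor $\kappa$ is tight for the RCGAN loss [1, Remark 1], but it need not describe the learning problem. If the sampling error decays as $n^{-1/d}$, multiplying it by $\kappa$ costs a factor $\kappa^d$ in sample size. A single norm also ignores which distinctions between labels the channel blurs, and which ones the discriminators examine. We therefore ask: for a given class and a given channel, how accurately can a loss computed from noisy samples approximate $d_{\mathcal F}(P,Q)$?

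**Our contributions.** We give two losses for which (2) holds with multiplicative factor one and without any closure assumption.

The first is defined in Section 2. Its additive error is optimal for each triple $(\mathcal F,C,n)$, up to a factor $O(m^2)$ (Theorem 1). The matrix $C$ may be singular or rectangular. For the RCGAN loss itself, we replace the assumption behind (1) by a necessary and sufficient condition, at no cost in the constant (Theorem 2).

The second loss, in Section 4, is meant for large $m$. It achieves the error of $n/\nu$ clean samples up to a factor $O(\sqrt{\log(e\beta)})$, where $\kappa\le\nu\le\kappa^2$ and $\beta\le\min\{m,\kappa,1/\min_yC_{yy}\}$ (Theorem 3). The same $\nu$ sharpens the Jensen–Shannon bound of [1] (Theorem 4).

The main tool is a bound, free of logarithmic factors, on a noisy empirical process in terms of a clean Rademacher complexity at a smaller sample size (Proposition 1).

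**Related work.** Corrupting generated samples to match the data goes back to AmbientGAN [4], and was also applied to labels in [5]. The follow-up [2] carries (1) and (2) over to missing and uncertain labels under the same closure assumption.

The other established method corrects each test function by $C^{-1}$ [6, 7, 8]. It has no multiplicative factor, but its sampling error can be $\kappa$ times the clean one (Section 5). The main content of our results is therefore the size of the additive error. Van Rooyen and Williamson [7] also give lower bounds through the Dobrushin coefficient, which do not match their upper bounds in general. Reductions of the effective sample size are known for specific problems in local privacy [9], and clean minimax rates for smooth discriminators appear in [10]. We know of no earlier matching bounds for arbitrary classes and channels.

We borrow several ideas. The eigenvalues below are the principal inertia components of the channel [11]. Selection by pairwise tests is due to Yatracos [12], and building candidates from subsamples follows [13]. The route from worst-case Rademacher complexity to entropy through shattering is that of [14, 15], where it costs logarithmic factors. Our iteration over scales is modeled on Rudelson and Vershynin [16].

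**Notation.** Throughout, $m\ge2$, $K$ is a universal constant that may change between occurrences, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs. Classes are uniformly bounded. They are also countable, or have a countable subclass that is dense for pointwise convergence, so all selections below can be made measurable. The worst-case Rademacher complexity of a class $\mathcal H$ is
$$\mathfrak R_N(\mathcal H)=\sup_{z_1,\dots,z_N}\mathbb E\sup_{h\in\mathcal H}\Big|\frac1N\sum_{t=1}^N\sigma_th(z_t)\Big| .$$
In particular $\mathfrak R_1(\mathcal H)=\sup_h\|h\|_\infty$. We also use $d_{\mathcal H}$ for signed measures. The definition of $d_{\mathcal F}$ in [1] has no absolute value; the two agree when $\mathcal F$ is symmetric up to additive constants.

Fix $x_0\in\mathcal X$, and let $P_0$ be the law of $x_0$ with a uniform label. Subtracting constants does not change distances between distributions, so we assume $P_0(f)=0$ for all $f\in\mathcal F$. The minimax risk is
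$$\mathcal M_n(\mathcal F,C)=\inf_{\hat Q}\sup_P\mathbb E\,d_{\mathcal F}(P,\hat Q),$$
where $\hat Q$ is a distribution computed from $n$ independent samples of $\tilde P$.

## 2 Our first loss: spectral selection

Let $C$ be any row-stochastic matrix with $m$ rows and finitely many columns. Delete its zero columns, and put
$$c_j=\sum_yC_{yj},\qquad T_{yy'}=\sum_j\frac{C_{yj}C_{y'j}}{c_j}.$$
The matrix $T$ is symmetric, positive semidefinite and stochastic. Let $1=\lambda_1\ge\dots\ge\lambda_m\ge0$ be its eigenvalues, with orthonormal eigenvectors $\phi_1=\mathbf 1/\sqrt m,\phi_2,\dots,\phi_m$. Define
$$f_i(x)=\sum_yf(x,y)\phi_i(y),\qquad \mathcal F_i=\{f_i:f\in\mathcal F\},\qquad \mu_i(h)=\mathbb E[h(X)\phi_i(Y)].$$
Then $P(f)=\sum_i\mu_i(f_i)$. We estimate each signed measure $\mu_i$ separately. If $\lambda_in<3$, set $\hat\mu_i=0$. Otherwise let $N=\lfloor\lambda_in/3\rfloor$ and carry out the first two steps below.

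**Pre-processing:** From the first $N$ data points, form the list of the $2^N$ signed measures $\frac1N\sum_{t\le N}\zeta_t\delta_{X_t}$ with $\zeta\in\{\pm1\}^N$. For each pair $\mu,\mu'$ in the list, choose $h\in\mathcal F_i$ with $|\mu(h)-\mu'(h)|\ge\frac12d_{\mathcal F_i}(\mu,\mu')$. Let $\mathcal G_i$ be the set of chosen functions.

**D-step:** On the remaining samples, compute
$$U_i(h)=\frac1{n-N}\sum_{t>N}h(X_t)g_i(\tilde Y_t),\qquad g_i(j)=\frac{\sum_yC_{yj}\phi_i(y)}{\lambda_ic_j}.$$
Let $\hat\mu_i$ be a member $\mu$ of the list that minimizes $\max_{h\in\mathcal G_i}|\mu(h)-U_i(h)|$.

**G-step:** Train the generator on the loss
$$\hat L(Q)=\sup_{f\in\mathcal F}\Big|\sum_{i=1}^m\hat\mu_i(f_i)-Q(f)\Big| .$$

The statistic $U_i(h)$ is unbiased for $\mu_i(h)$, but a rich class can fit its noise. We therefore evaluate it on only $e^{O(\lambda_in)}$ discriminators, which are enough to choose from the list.

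## 3 Theoretical analysis

### 3.1 Optimal approximation bounds for neural network distances

Define
$$n_i=\max\{1,\lceil\lambda_in\rceil\},\qquad \Phi_n=\sum_{i=1}^m\mathfrak R_{n_i}(\mathcal F_i).$$

**Theorem 1.** *Let $\mathcal F$ be any bounded class, $C$ any confusion matrix, and $n\ge1$.*

*(a) For every $P$ there is a random variable $\mathcal E$ with $\mathbb E\,\mathcal E\le K\Phi_n$ such that, simultaneously for all $Q$,*
$$\hat L(Q)-\mathcal E\le d_{\mathcal F}(P,Q)\le\hat L(Q)+\mathcal E.\tag{3}$$
*For every $u\ge1$, with probability at least $1-2me^{-u}$,*
$$\mathcal E\le K\Phi_n+K\sum_i\mathfrak R_1(\mathcal F_i)\sqrt{u/n_i}.$$

*(b) The minimax risk satisfies*
$$\frac{\Phi_n}{32m^2}\le\mathcal M_n(\mathcal F,C)\le K\Phi_n .$$
*Moreover, any loss computed from the $n$ samples that satisfies (3) has $\sup_P\mathbb E\,\mathcal E\ge\Phi_n/(32m^2)$.*

The proof is in Appendix C. The theorem says that noise acts on the sample size: the $i$-th component of the discriminators sees $\lambda_in$ samples. When $\lambda_i=0$, the corresponding term does not decay, and it measures the unavoidable error due to non-identifiability.

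By (3), a minimizer $\hat Q$ of $\hat L$ over any family $\mathcal Q$ of generators satisfies
$$d_{\mathcal F}(P,\hat Q)\le\inf_{Q\in\mathcal Q}d_{\mathcal F}(P,Q)+2\mathcal E.\tag{4}$$
The same reasoning applied to (2) multiplies both terms by $\kappa$.

### 3.2 The closure assumption

We next determine exactly when the RCGAN loss obeys (1). For a map $\iota:[m]\to[m]$, let $P^\iota$ be the law of $(X,\iota(Y))$.

**Theorem 2.** *For a bounded class $\mathcal F$, the following are equivalent.*

1. *Both inequalities in (1) hold for all $P,Q$ and all invertible $C$.*
2. *The left inequality in (1) holds for all $P,Q$ and all invertible $C$.*
3. *$d_{\mathcal F}(P^\iota,Q^\iota)\le d_{\mathcal F}(P,Q)$ for all $P,Q,\iota$.*

Appendix D contains the proof. Condition 3 holds whenever $\mathcal F$ is closed under $f(x,y)\mapsto f(x,\iota(y))$, which is weaker than Assumption 1 of [1]. This covers every network that reads the label through an embedding vector $V_y$, with each $V_y$ chosen freely from a common set. Concatenation discriminators of this kind therefore satisfy (1), just as projection discriminators do.

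## 4 Our second loss: many labels

We now let $C$ be square and invertible, write $R=C^{-1}$, and avoid the polynomial dependence on $m$. Define
$$\nu=\max_y\max_{s\in\{\pm1\}^m}\sum_jC_{yj}(Rs)_j^2,\qquad \frac1\beta=\max_{S\text{ row-stochastic}}\ \min_y\,(CS)_{yy}.$$
We check in Appendix E that
$$\kappa\le\nu\le\kappa^2,\qquad 1\le\beta\le\min\{m,\ \kappa,\ 1/\min\nolimits_yC_{yy}\}.\tag{5}$$

Fix $N\ge1$. Pass the labels of the first $\lceil2\beta N\rceil$ samples through a matrix $S$ that attains $\beta$, and list the empirical distributions of all subsamples of size $N$. Choose pairwise tests $\mathcal G\subseteq\mathcal F$ as in Section 2. Let $U(f)$ be the average of $\sum_yR_{\tilde Yy}f(X,y)$ over the remaining samples. Let $\hat P$ be a member $\mu$ of the list that minimizes $\max_{f\in\mathcal G}|\mu(f)-U(f)|$. The loss $\hat L(Q)=d_{\mathcal F}(\hat P,Q)$ satisfies (3) with $\mathcal E=d_{\mathcal F}(\hat P,P)$.

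**Theorem 3.** *Let $\mathcal F$ be any bounded class, $b=\mathfrak R_1(\mathcal F)$ and $u\ge1$.*

*(a) If $n\ge15\nu N\log(e\beta)$, then with probability at least $1-3e^{-u}$,*
$$d_{\mathcal F}(\hat P,P)\le K\big(\mathfrak R_N(\mathcal F)+b\sqrt{u/N}\big).\tag{6}$$
*Consequently $\mathcal M_n(\mathcal F,C)\le K\sqrt{\log(e\beta)}\;\mathfrak R_{\lceil n/\nu\rceil}(\mathcal F)$ for all $n$.*

*(b) Suppose that $\mathcal F$ contains an $\epsilon$-net for the supremum norm with at most $e^N$ elements, where $\epsilon>0$. Then, with a different list and tests, $n\ge2\nu N$ suffices for (6) with $3\epsilon$ added on the right.*

*(c) For every $C$ there is $s\in\{\pm1\}^m$ with the following property. If $\mathcal F$ contains, up to additive constants, the functions $s(y)h(x)$ for all $h$ in a class $\mathcal H$, then $\mathcal M_n(\mathcal F,C)\ge\frac1{32}\mathfrak R_{\lceil n/\nu\rceil}(\mathcal H)$.*

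The proof is in Appendix E. If $\mathcal F$ consists of exactly the functions in (c), then $\mathfrak R_N(\mathcal F)\le2\mathfrak R_N(\mathcal H)$. Thus (a) is sharp for every $C$ up to $K\sqrt{\log(e\beta)}$. This factor is a constant whenever each label is kept with probability bounded away from zero, however large $m$ is.

The constant $\nu$ also governs the Jensen–Shannon divergence. Put $J=d_{\rm JS}(P,Q)$ and $\tilde J=d_{\rm JS}(\tilde P,\tilde Q)$. The upper bound in [1, Theorem 1] is $J\le\kappa(8\tilde J)^{1/2}$.

**Theorem 4.** *For every invertible $C$ and all $P,Q$,*
$$J\le\tfrac32\tilde J+\sqrt{(\nu-1)\tilde J}.$$
*Conversely, for every $\delta\in(0,1]$ there are $P,Q$ with $\tilde J\le\delta$ and $J\ge\frac1{16}\min\{1,\delta+\sqrt{(\nu-1)\delta}\}$.*

This is proved in Appendix F. By (5), the new bound is never larger than the old one, and it becomes linear in $\tilde J$ as the noise vanishes.

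## 5 Comparisons with RCGAN

Consider two binary channels. *Symmetric* noise flips each label with probability $(1-\theta)/2$, so $\kappa=1/\theta$ and $\lambda_2=\kappa^{-2}$. *One-sided* noise has rows $(1,0)$ and $(1-\theta,\theta)$, so $\kappa=(2-\theta)/\theta$ and $\lambda_2=\kappa^{-1}$.

For $d\ge3$, the $1$-Lipschitz functions $[0,1]^d\to[-1,1]$ have $\mathfrak R_N\asymp N^{-1/d}$ (see [20]). The table gives sample sizes for a small expected error $\epsilon$, up to constants depending on $d$.

| Discriminators | Noise | Sufficient by (1) and symmetrization | Necessary and sufficient by Theorem 1 |
|---|---|---|---|
| Lipschitz in $x$ | symmetric | $\kappa^d\epsilon^{-d}$ | $\kappa^2\epsilon^{-d}$ |
| Lipschitz in $x$ | one-sided | $\kappa^d\epsilon^{-d}$ | $\kappa\,\epsilon^{-d}$ |
| $y_1h(x)+y_2h'(x)$ | symmetric, on $y_2$ only | not covered | $\epsilon^{-d}+\kappa^2\epsilon^{-d'}$ |

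In the last row the label is $(y_1,y_2)\in\{\pm1\}^2$, both $h$ and $h'$ are Lipschitz, and $h'$ depends only on the first $d'$ coordinates, with $3\le d'<d$. The eigenvectors are proportional to $1,y_1,y_2,y_1y_2$, with eigenvalues $1,1,\theta^2,\theta^2$. The channel has the same $\kappa$ and $\nu$ as in the first row, yet the noise does not affect the leading term as $\epsilon\to0$.

Correction by $C^{-1}$ alone does not attain the optimal rate. In the first row, let $X$ be uniform and let $Y$ be an independent uniform sign. The corrected estimate of $\mathbb E[Yh(X)]=0$ is $\frac\kappa n\sum_t\tilde Y_th(X_t)$. Its supremum over $h$ is $\kappa$ times a Rademacher average, and so has order $\kappa n^{-1/d}$.

Finally, take the parametric class of (2), with values in $[0,1]$ and parameters in the unit ball. It has an $\epsilon$-net of size $e^{Kp\log(2+L/\epsilon)}$. Theorem 3(b) gives additive error $\epsilon$ with $K\nu p\,\epsilon^{-2}\log(2+L/\epsilon)$ samples, whereas (2) asks for order $\kappa^2p\,\epsilon^{-2}\log(\kappa pL/\epsilon)$. Under one-sided noise, $\nu\asymp\kappa$.

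## 6 Conclusion

For a fixed number of labels, we have determined the order of the best approximation to the clean neural network distance, for every discriminator class and every known noise model. It is given by the Rademacher complexities of the spectral components of the class at sample sizes $\lambda_in$.

Our losses differ from that of RCGAN and search exponentially long lists, so the guarantees are statistical and we make no claim of efficient training. We also do not know whether the factor $\log(e\beta)$ in Theorem 3(a) is needed.

# Appendix

## A Notation and lemmas

### A.1 Further notation and cited results

A class $\mathcal G$ *$\tau$-shatters* a set if there is a level function $a$ such that, for every split of the set into two parts, some $f\in\mathcal G$ satisfies $f\le a$ on the first part and $f\ge a+\tau$ on the second. Let $\mathrm{fat}(\mathcal G,\tau)$ be the largest size of such a set. For a partition $\mathcal A$, let $\mathcal A(f)$ be the cell containing $f$. For distributions with densities $p,q$, put
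$$\Delta(P,Q)=\int\frac{(p-q)^2}{2(p+q)}.$$
This is an $f$-divergence, so a channel cannot increase it.

Besides standard symmetrization, contraction and concentration inequalities (see [19]) and the Riesz–Thorin theorem, we use three results.

**(RV)** [16, Theorem 4.4 and Eq. (1.4)]. There is a universal $c_0\in(0,\frac14]$ with the following property. Let $B$ be a set of at least two functions from an $\ell$-point set to $[-1,1]$, any two of which differ by at least $\frac14$ somewhere. Then $\log|B|\le KD\log^{3/2}(4e\ell/D)$, where $D=\mathrm{fat}(B,c_0)$.

**(MM)** The majorizing measure theorem [17, Chapter 2]. For a centered Gaussian process $(Z_f)$ on a finite set, there are nested partitions $\mathcal C_0,\mathcal C_1,\dots$ with $|\mathcal C_k|\le2^{2^k}$ and
$$\max_f\sum_k2^{k/2}\operatorname{diam}\mathcal C_k(f)\le K\,\mathbb E\max_fZ_f .$$
Diameters are taken in the distance $(\mathbb E(Z_f-Z_{f'})^2)^{1/2}$.

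**(LG)** The little Grothendieck theorem [18, Section 5]. For a linear map $A$ from real $\ell_\infty^m$ to a Hilbert space, there is a probability vector $\omega$ such that $\|As\|^2\le\frac\pi2\|A\|^2\sum_y\omega_ys_y^2$ for all $s$.

### A.2 Supporting lemmas

The first lemma collects standard facts; compare [14, 19].

**Lemma 1.** *Write $\mathfrak R_k=\mathfrak R_k(\mathcal G)$.*

1. *If $k\le M$, then $\mathfrak R_M\le\mathfrak R_k\le2\sqrt{M/k}\,\mathfrak R_M$.*
2. *If $\tau>2\mathfrak R_M$, then $\mathrm{fat}(\mathcal G,\tau)\le16M\mathfrak R_M^2/\tau^2$.*
3. *For independent standard Gaussians $\gamma_t$ and any points $z_t$, $\ \mathbb E\sup_f|\sum_{t\le M}\gamma_tf(z_t)|\le KM\mathfrak R_M$.*

*Proof.* (1) An average of $M$ terms is the mean of the averages over its $k$-subsets, which gives the first inequality. For the second, repeat each of $k$ given points $r=\lfloor M/k\rfloor\ge M/(2k)$ times, and add arbitrary points to reach $M$. By Jensen's inequality we may drop the added points and replace the modulus of each block sum of signs by its mean. That mean is at least $\sqrt{r/2}$ by Khintchine's inequality. Hence $M\mathfrak R_M\ge\sqrt{r/2}\,k\mathfrak R_k\ge\frac12\sqrt{Mk}\,\mathfrak R_k$.

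(2) A shattered set of size $k$ gives $\mathfrak R_k\ge\tau/2$. Thus $k<M$, and part 1 gives the bound.

(3) In law, $\gamma_t=\sigma_t\int_0^\infty\mathbf 1\{|\gamma_t|>a\}\,da$. Let $k_a=|\{t:|\gamma_t|>a\}|$. Conditioning on the moduli and using part 1, we bound the expectation by
$$\int_0^\infty2\mathfrak R_M\,\mathbb E\sqrt{Mk_a}\,da\le2M\mathfrak R_M\int_0^\infty\mathbb P(|\gamma_1|>a)^{1/2}da.\qquad\blacksquare$$

**Lemma 2.** *Let $\mathcal L$ be a finite list of signed measures, and let $\mathcal G\subseteq\mathcal H$ be a finite set such that $d_{\mathcal G}\ge\frac12d_{\mathcal H}$ on pairs from $\mathcal L$. Let $\hat\mu$ minimize $\max_{h\in\mathcal G}|\mu(h)-U(h)|$ over $\mu\in\mathcal L$. Then, for every signed measure $\mu^\circ$,*
$$d_{\mathcal H}(\hat\mu,\mu^\circ)\le5\min_{\mu\in\mathcal L}d_{\mathcal H}(\mu,\mu^\circ)+4\max_{h\in\mathcal G}|U(h)-\mu^\circ(h)| .$$

*Proof.* Let $\mu^*$ attain the minimum, with value $a$, and call the maximum $a'$. On $\mathcal G$, the measure $\mu^*$ is within $a+a'$ of $U$, and hence so is $\hat\mu$. Therefore $d_{\mathcal H}(\hat\mu,\mu^*)\le2d_{\mathcal G}(\hat\mu,\mu^*)\le4(a+a')$. The triangle inequality finishes the proof. $\blacksquare$

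The next lemma is a form of Assouad's method.

**Lemma 3.** *For $t\le N$, let $A_t^\pm$ be distributions on $\mathcal X\times[m]$ whose noisy versions satisfy $\Delta(\tilde A_t^+,\tilde A_t^-)\le N/(4n)$. Then*
$$\mathcal M_n(\mathcal F,C)\ge\frac1{16}\,\mathbb E\sup_{f\in\mathcal F}\Big|\frac1N\sum_t\sigma_t(A_t^+-A_t^-)(f)\Big| .$$
*The same lower bound holds for $\sup_P\mathbb E\,\mathcal E$, for any loss satisfying (3).*

*Proof.* Draw the data from $P_\sigma=\frac1N\sum_tA_t^{\sigma_t}$, and reveal the component $t$ from which each sample came. Let $\sigma'$ be a conditionally independent draw from the posterior of $\sigma$. Then $\sigma'$ and $\sigma$ have the same joint law with the data.

The errors of an estimator against $P_\sigma$ and against $P_{\sigma'}$ sum to at least $d_{\mathcal F}(P_\sigma,P_{\sigma'})$. The same is true of the errors of a loss, as we see by evaluating it at $Q=P_{\sigma'}$. So the quantity to be bounded is at least $\frac12\mathbb E\,d_{\mathcal F}(P_\sigma,P_{\sigma'})$.

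Put $\eta_t=(\sigma_t-\sigma'_t)/2$, so that $P_\sigma-P_{\sigma'}=\frac1N\sum_t\eta_t(A_t^+-A_t^-)$. Given the revealed components, the $\eta_t$ are independent and symmetric. Hence the law of $\eta$ is invariant under sign changes.

Suppose component $t$ received $k_t$ samples. Since $\int(\sqrt p-\sqrt q)^2\le2\Delta$, the $k_t$-fold products of $\tilde A_t^+$ and $\tilde A_t^-$ are within $\sqrt{k_tN/(2n)}$ in total variation. Now $\sigma'_t$ is a randomized test between these products, and $\mathbb Ek_t=n/N$. Therefore
$$\mathbb E|\eta_t|=\mathbb P(\sigma'_t\ne\sigma_t)\ge\tfrac12(1-2^{-1/2})\ge\tfrac18 .$$
Replace $\eta_t$ by $|\eta_t|$ times an independent sign. Jensen's inequality in the moduli and the contraction principle give the claim. $\blacksquare$

## B A comparison inequality

In this section $w$ is a probability measure, $\|\cdot\|_q$ is the norm of $L_q(w)$, and $\|g\|_\psi=\sup_{q\in\mathbb N}\|g\|_q/(q!)^{1/q}$. The class $\mathcal G$ is finite, $M\ge1$ is an integer, $\rho=\mathfrak R_M(\mathcal G)$ and $b=\mathfrak R_1(\mathcal G)$. If $\rho=0$, all functions in $\mathcal G$ vanish by Lemma 1, so we assume $\rho>0$.

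**Lemma 4.** *For $\tau\ge\rho/c_0$, the class $\mathcal G$ can be partitioned into at most $\exp(KM\rho^2/\tau^2)$ cells of $\|\cdot\|_\psi$-diameter at most $6\tau$.*

*Proof.* For $j\ge0$ put $\tau_j=2^j\tau$ and $\delta_j=8^{-2^j}$, so that $\delta_{j+1}\le\delta_j/8$. By downward induction we build partitions $\mathcal P_j$, each refining $\mathcal P_{j+1}$. Every cell of $\mathcal P_j$ will have a center $f_0$ with $w(|f-f_0|>\tau_j)\le\delta_j$ for all $f$ in the cell. When $\tau_j\ge2b$, a single cell suffices.

Take a cell of $\mathcal P_{j+1}$ with center $f_0$. Let $B$ be a maximal subset of it whose distinct members satisfy $w(|f-f'|>\tau_j)>\delta_j$. By maximality, the cell splits into $|B|$ cells with centers in $B$. We bound $|B|$, assuming $|B|\ge2$.

Let $\bar f$ be $f-f_0$ clipped to $[-2\tau_j,2\tau_j]$. For distinct $f,f'\in B$,
$$w(|\bar f-\bar f'|>\tau_j)\ge\delta_j-2\delta_{j+1}\ge\delta_j/2 .$$
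Draw $\lceil4\log|B|/\delta_j\rceil\le5\log|B|/\delta_j$ points independently from $w$. A given pair fails to differ by more than $\tau_j$ at any of them with probability at most $|B|^{-2}$. So some choice of points separates all pairs.

Apply (RV) to the functions $\bar f/(4\tau_j)$ on these points. With $x=\log|B|/D$, it gives $x\le K\log^{3/2}(20ex/\delta_j)$, and hence $x\le K\log^{3/2}(1/\delta_j)$. Translation and clipping do not increase the shattering dimension. Lemma 1(2) therefore gives $D\le\mathrm{fat}(\mathcal G,4c_0\tau_j)\le KM\rho^2/\tau_j^2$. Thus
$$\log|B|\le K\,\frac{M\rho^2}{\tau^2}\,4^{-j}\,2^{3j/2}.$$
Summing over $j$ yields $\log|\mathcal P_0|\le KM\rho^2/\tau^2$.

Let $g$ be the difference of two functions in one cell of $\mathcal P_0$. They share a cell of every $\mathcal P_j$, so $w(|g|>2^{j+1}\tau)\le2\delta_j$ for all $j\ge0$. For $a\ge2$, choosing $j$ with $2^{j+1}\le a<2^{j+2}$ gives $w(|g|>a\tau)\le2\cdot8^{-a/4}$. Hence $w(|g|>a\tau)\le3e^{-a/2}$ for all $a\ge0$. Integration gives $\|g\|_q^q\le3\,q!\,(2\tau)^q\le q!\,(6\tau)^q$. $\blacksquare$

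**Proposition 1.** *Let $V$ be a random linear functional on the span of $\mathcal G$ such that*
$$\mathbb E|V(g)|^q\le\Lambda^{q-1}\|g\|_q^q\quad\text{for all }g\text{ and all integers }q\ge2.\tag{7}$$
*Let $V_1,\dots,V_{n'}$ be independent copies of $V$, and put $\xi(g)=\frac1{n'}\sum_tV_t(g)-\mathbb EV(g)$. Suppose that $n'\ge\Lambda M$, $|\mathcal G|\le e^M$ and $1\le u\le M$. Then, with probability at least $1-e^{-u}$,*
$$\max_{f\in\mathcal G}|\xi(f)|\le K\big(\mathfrak R_M(\mathcal G)+b\sqrt{u/M}\big).$$

*Proof.* **Step 1: a single function.** We use $\log\mathbb Ee^Z-\mathbb EZ\le\mathbb E(e^Z-1-Z)$. For $0<\eta\le M/(2\|g\|_\psi)$, it gives
$$\log\mathbb Ee^{\pm\eta\xi(g)}\le\sum_{q\ge2}\frac{\eta^q\|g\|_q^q}{q!\,M^{q-1}}\le\frac{\eta^2\|g\|_2^2}{2M}+\frac{2\eta^3\|g\|_\psi^3}{M^2}.$$
For $0<x\le16M$, the value $\eta=\min\{\sqrt{xM}/\|g\|_2,\ (xM^2)^{1/3}/(6\|g\|_\psi)\}$ is admissible. By Chernoff's bound, with probability at least $1-2e^{-x}$,
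$$|\xi(g)|\le K\big((x/M)^{1/2}\|g\|_2+(x/M)^{2/3}\|g\|_\psi\big).\tag{8}$$
If $\|g\|_2=0$, then $\xi(g)=0$ almost surely by (7), so (8) holds in that case too.

**Step 2: partitions.** Let $k^*\ge0$ be least with $2^{k^*}\ge M$. For $0\le k<k^*$ put $r_k=2^k/M<1$. Sums in this step run over these $k$, and $\sum_kr_k^{1/6}\le K$.

Apply Lemma 4 with $\tau$ a large constant multiple of $\rho r_k^{-1/2}$. This gives a partition $\mathcal B_k$ with at most $e^{2^k}$ cells, each of $\|\cdot\|_\psi$-diameter at most $K\rho r_k^{-1/2}$.

Let $w_M$ be the empirical measure of $M$ independent points $z_t$ drawn from $w$. Define
$$a_k=\rho r_k^{-2/3},\qquad \Xi_k=\max_{g\in\mathcal G-\mathcal G}(w-w_M)\big(\min\{g^2,a_k^2\}\big)\ \ge0 .$$
The map $x\mapsto\min\{x^2,a_k^2\}$ is $2a_k$-Lipschitz. Symmetrization and contraction therefore give $\mathbb E\,\Xi_k\le8a_k\rho$, and so $\mathbb E\sqrt{r_k\Xi_k}\le\sqrt8\,\rho r_k^{1/6}$. Fix points $z_t$ for which $\sum_k\sqrt{r_k\Xi_k}\le K\rho$.

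Apply (MM) to $Z_f=M^{-1/2}\sum_t\gamma_tf(z_t)$, whose distance is that of $L_2(w_M)$. By Lemma 1(3), we obtain nested partitions $\mathcal C_k$ with
$$\sum_k\sqrt{r_k}\,\operatorname{diam}_{L_2(w_M)}\mathcal C_k(f)\le K\rho\qquad\text{for every }f.$$

For $k<k^*$, let $\mathcal A_k$ be the common refinement of $\mathcal B_0,\dots,\mathcal B_k$ and $\mathcal C_k$. Let $\mathcal A_{k^*}$ consist of singletons. These partitions are nested, and $|\mathcal A_k|\le e^{3\cdot2^k}$ for all $k\le k^*$.

Let $g$ be the difference of two members of $\mathcal A_k(f)$, with $k<k^*$. Since $g^2\le\min\{g^2,a_k^2\}+g^4/a_k^2$ and $\|g\|_4^4\le24\|g\|_\psi^4$,
$$\|g\|_2\le\operatorname{diam}_{L_2(w_M)}\mathcal C_k(f)+\sqrt{\Xi_k}+K\rho r_k^{-1/3}.$$
Also $r_k^{2/3}\|g\|_\psi\le K\rho r_k^{1/6}$. Combining these estimates, for every $f$,
$$\sum_{k<k^*}\Big(r_k^{1/2}\operatorname{diam}_2\mathcal A_k(f)+r_k^{2/3}\operatorname{diam}_\psi\mathcal A_k(f)\Big)\le K\rho.\tag{9}$$

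**Step 3: chaining.** Choose a representative in each cell, and let $f^{(k)}$ be the representative of $\mathcal A_k(f)$. Let $k_0\le k^*$ be least with $2^{k_0}\ge u$. Then
$$f=f^{(k_0)}+\sum_{k_0\le k<k^*}\big(f^{(k+1)}-f^{(k)}\big).$$
The first term takes at most $e^{3\cdot2^{k_0}}$ values. The $k$-th increment takes at most $e^{6\cdot2^k}$ values, and both of its endpoints lie in $\mathcal A_k(f)$.

Apply (8) with $x=8\cdot2^{k_0}$ to all first terms, and with $x=8\cdot2^k$ to all $k$-th increments. The total failure probability is at most
$$2e^{-5\cdot2^{k_0}}+2\sum_{k\ge k_0}e^{-2\cdot2^k}\le e^{-2^{k_0}}\le e^{-u}.$$
Outside the failure event, the first term contributes at most $Kb\sqrt{u/M}$. By (9), the increments contribute at most $K\rho$. $\blacksquare$

## C Proof of Theorem 1

**Part (a).** Put $\mathcal E=\sum_id_{\mathcal F_i}(\hat\mu_i,\mu_i)$. Since $P(f)=\sum_i\mu_i(f_i)$, the triangle inequality gives (3). Write $b_i=\mathfrak R_1(\mathcal F_i)$. We show that for each $i$ and each $u\ge1$, with probability at least $1-2e^{-u}$,
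$$d_{\mathcal F_i}(\hat\mu_i,\mu_i)\le K\big(\mathfrak R_{n_i}(\mathcal F_i)+b_i\sqrt{u/n_i}\big).\tag{10}$$
A union bound then gives the stated tail bound. Integrating (10), and using $b_i\le2\sqrt{n_i}\,\mathfrak R_{n_i}(\mathcal F_i)$ from Lemma 1, gives the bound in expectation.

Because $|\phi_i(y)|\le1$, the left side of (10) is at most $2b_i$. This settles the case $\lambda_in<3$, where $n_i\le3$. Otherwise $N\le n_i\le6N$, and the same bound settles the case $u>N$. So assume $\lambda_in\ge3$ and $u\le N$.

For the analysis only, draw independent signs $\zeta_t$ with $\mathbb E[\zeta_t\mid X_t,Y_t]=\phi_i(Y_t)$. The member $\frac1N\sum_t\zeta_t\delta_{X_t}$ of the list is then an average of independent terms with mean $\mu_i$. By symmetrization and McDiarmid's inequality, with probability at least $1-e^{-u}$ it lies within $2\mathfrak R_N(\mathcal F_i)+b_i\sqrt{2u/N}$ of $\mu_i$.

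From the definitions of $T$ and $g_i$,
$$Cg_i=\frac{T\phi_i}{\lambda_i}=\phi_i,\qquad |g_i(j)|\le\frac1{\lambda_i},\qquad \sum_jC_{yj}g_i(j)^2\le\sum_jc_jg_i(j)^2=\frac{\phi_i^\top T\phi_i}{\lambda_i^2}=\frac1{\lambda_i}.$$
Hence $V(h)=h(X)g_i(\tilde Y)$ has mean $\mu_i(h)$. It satisfies (7) with $\Lambda=1/\lambda_i$ and $w$ equal to the law of $X$.

Condition on the first $N$ samples and take $M=2N$. Then $|\mathcal G_i|\le4^N\le e^M$ and $n-N\ge2n/3\ge\Lambda M$. By Proposition 1, with probability at least $1-e^{-u}$,
$$\max_{h\in\mathcal G_i}|U_i(h)-\mu_i(h)|\le K\big(\mathfrak R_N(\mathcal F_i)+b_i\sqrt{u/N}\big).$$
Lemma 2 and Lemma 1(1) now give (10).

**Part (b), upper bound.** Apply (4) to the finite family of distributions $\frac1n\sum_t\delta_{(X_t,y_t)}$ with $y\in[m]^n$. This family contains the clean empirical distribution, whose expected distance from $P$ is at most
$$2\mathfrak R_n(\mathcal F)\le2\sum_i\mathfrak R_n(\mathcal F_i)\le2\Phi_n .$$
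Here we used $f(x,y)=\sum_if_i(x)\phi_i(y)$, contraction, and $n_i\le n$.

**Part (b), lower bound.** Fix $i$ and points $x_1,\dots,x_{n_i}$. We apply Lemma 3 with $N=n_i$.

For $i\ge2$, let $A_t^\pm$ put $X=x_t$ and draw the label from $\frac1m(\mathbf 1\pm\frac12\phi_i)$. This is a probability vector, since $\phi_i\perp\mathbf 1$ and $|\phi_i(y)|\le1$. We have
$$\Delta(\tilde A_t^+,\tilde A_t^-)=\sum_j\frac{(C^\top\phi_i)_j^2}{4mc_j}=\frac{\lambda_i}{4m}\le\frac{n_i}{4n},\qquad (A_t^+-A_t^-)(f)=\frac{f_i(x_t)}m .$$

For $i=1$, we have $n_1=n$. Let $A_t^\pm$ draw $X$ from $(\frac12\pm\frac14)\delta_{x_t}+(\frac12\mp\frac14)\delta_{x_0}$, with an independent uniform label. Then $\Delta(\tilde A_t^+,\tilde A_t^-)\le\frac14$. Since $P_0(f)=0$, we have $(A_t^+-A_t^-)(f)=f_1(x_t)/(2\sqrt m)$.

Taking the supremum over the points gives the lower bound $\max_i\mathfrak R_{n_i}(\mathcal F_i)/(32m)\ge\Phi_n/(32m^2)$, both for estimators and for losses. $\blacksquare$

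## D Proof of Theorem 2

Write $PS$ for the law obtained from $P$ by passing the label through $S$. Condition 1 clearly implies condition 2.

Assume condition 2, and let $S$ be stochastic. The matrix $(1-\alpha)S+\alpha I$ is invertible for all but finitely many $\alpha$. Since $\mathcal F$ is bounded, $d_{\mathcal F}(PS,QS)$ is continuous in $S$. Letting $\alpha\downarrow0$ gives
$$d_{\mathcal F}(PS,QS)\le d_{\mathcal F}(P,Q).\tag{11}$$
Deterministic matrices $S$ give condition 3.

Assume condition 3. Every stochastic matrix is a convex combination of deterministic ones, so (11) holds for all stochastic $S$. The choice $S=C$ gives the left inequality in (1).

Each row $R_j$ of $R=C^{-1}$ sums to one. Its positive and negative parts therefore have masses $(\|R_j\|_1+1)/2$ and $(\|R_j\|_1-1)/2$. Add $(\kappa-\|R_j\|_1)/2$ to the first entry of both parts. This gives stochastic matrices $S_\pm$ with
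$$R=\tfrac{\kappa+1}2S_+-\tfrac{\kappa-1}2S_- .$$
Since $P-Q=(\tilde P-\tilde Q)R$, the triangle inequality and (11) give $d_{\mathcal F}(P,Q)\le\kappa\,d_{\mathcal F}(\tilde P,\tilde Q)$. $\blacksquare$

## E Proof of Theorem 3

**The inequalities (5).** Clearly $\nu\le\kappa^2$. Take a row $j$ with $\|R_j\|_1=\kappa$, and let $s$ be its sign vector. Since $1=(RC)_{jj}\le\kappa\max_yC_{yj}$, we get $\nu\ge\kappa^2\max_yC_{yj}\ge\kappa$. For the three upper bounds on $\beta$, take $S$ to be the uniform matrix, a stochastic matrix with $S_{jy}\ge|R_{jy}|/\kappa$, and the identity.

**Moments.** The functional $V(g)=\sum_yR_{\tilde Yy}g(X,y)$ has mean $P(g)$. For each $y$, the map $s\mapsto Rs$ from $\ell_\infty^m$ to $L_2(C_y)$ has norm at most $\sqrt\nu$, where $C_y$ is the $y$-th row of $C$. Let $\omega$ be the vector given by (LG), and put $W_y=\frac\pi4\omega+(1-\frac\pi4)\mathbf 1/m$. This probability vector has full support.

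The map $R$ has norm at most $\sqrt{2\nu}$ from $L_2(W_y)$ to $L_2(C_y)$, and at most $\kappa\le\nu$ from $L_\infty(W_y)$ to $L_\infty(C_y)$. Both bounds also hold for complex scalars. By the Riesz–Thorin theorem, for $q\ge2$,
$$\sum_jC_{yj}|(Rs)_j|^q\le(2\nu)^{q-1}\sum_{y'}W_{yy'}|s_{y'}|^q .$$
Take $s=g(x,\cdot)$ and integrate over $(x,y)\sim P$. This proves (7) with $\Lambda=2\nu$ and $w=PW$.

**Part (a).** Since $d_{\mathcal F}(\hat P,P)\le2b$, we may assume $u\le N/4$. Let $Y'_t$ be the label produced by $S$. For the analysis only, whenever $Y'_t=Y_t=y$, mark sample $t$ with probability $1/(\beta(CS)_{yy})$.

Each sample is then marked with probability $1/\beta$, independently of its clean pair. By Chernoff's bound, at least $N$ samples are marked, except with probability $e^{-N/4}\le e^{-u}$. The first $N$ marked samples are independent draws from $P$, and their empirical distribution is in the list. Except with a further probability $e^{-u}$, it lies within $2\mathfrak R_N(\mathcal F)+b\sqrt{2u/N}$ of $P$.

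The first stage uses at most $3\beta N\le3\nu N$ samples, so the list has at most $(3e\beta)^N$ members. Put $M=\lceil5N\log(e\beta)\rceil\le6N\log(e\beta)$. Then $|\mathcal G|\le(3e\beta)^{2N}\le e^M$, and at least $12\nu N\log(e\beta)\ge2\nu M$ samples remain. Proposition 1, applied conditionally on the first stage, and Lemma 2 give (6).

For the minimax bound, take $N=\lfloor n/(15\nu\log(e\beta))\rfloor$, integrate (6), and use Lemma 1(1). If this $N$ is zero, then $\lceil n/\nu\rceil\le16\log(e\beta)$, and the trivial bound $2b$ together with Lemma 1(1) suffices.

**Part (b).** We may assume $u\le N$. Let $\mathcal G$ be the net. As the list, take a finite set of distributions that is $\epsilon$-dense for $d_{\mathcal G}$; one exists because $\mathcal G$ is finite and bounded. Compute $U$ from all $n$ samples. The selected distribution satisfies
$$d_{\mathcal F}(\hat P,P)\le2\epsilon+d_{\mathcal G}(\hat P,P)\le3\epsilon+2\max_{f\in\mathcal G}|U(f)-P(f)| .$$
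Now apply Proposition 1 with $M=N$.

**Part (c).** Suppose first that $\nu>1$, and let $y_0$ and $s^*$ attain $\nu$. Define a row vector $a$ by $a_j=C_{y_0j}\big((Rs^*)_j-s^*_{y_0}\big)$. Then
$$a\mathbf 1=0,\qquad aRs^*=\nu-1,\qquad \sum_ja_j^2/C_{y_0j}=\nu-1,$$
with the convention $0/0=0$. In particular $\|aR\|_1\ge\nu-1$. So $v=aR/\|aR\|_1$ satisfies $\|v\|_1=1$, $v\mathbf 1=0$ and $\sum_j(vC)_j^2/C_{y_0j}\le1/(\nu-1)$.

For $0<\alpha\le\frac12$, define the label distributions $p_\alpha^\pm=(1-\alpha)e_{y_0}+\alpha(|v|\pm v)$, where $e_y$ is the point mass at $y$. They satisfy
$$\Delta(p_\alpha^+C,\,p_\alpha^-C)\le\frac{\alpha^2}{(1-\alpha)(\nu-1)}.\tag{12}$$

If $\nu\ge2$, let $p^\pm=p^\pm_{1/4}$. If $\nu<2$, let $p^\pm=(\frac12\pm\frac18)e_1+(\frac12\mp\frac18)e_2$, for which $\Delta(p^+,p^-)=\frac1{16}$. In both cases $\Delta(p^+C,p^-C)\le1/(4\nu)$ and $\|p^+-p^-\|_1=\frac12$.

Let $s\in\{\pm1\}^m$ be a sign vector of $p^+-p^-$. Apply Lemma 3 with $N=\lceil n/\nu\rceil$ and $A_t^\pm=\delta_{x_t}\otimes p^\pm$. The function $f(x,y)=s(y)h(x)$ gives $(A_t^+-A_t^-)(f)=h(x_t)/2$, and the claim follows. $\blacksquare$

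## F Proof of Theorem 4

Let $(X,Y)\sim(P+Q)/2$, and let $s=d(P-Q)/d(P+Q)$, which takes values in $[-1,1]$. Write $\Delta=\Delta(P,Q)$ and $\tilde\Delta=\Delta(\tilde P,\tilde Q)$. Then $\Delta=\mathbb Es^2$ and $\tilde\Delta=\mathbb E\tilde s^2$, where $\tilde s=\mathbb E[s\mid X,\tilde Y]$. The expansion $J=\mathbb E\sum_{k\ge1}s^{2k}/(2k(2k-1))$ gives the known bounds [21]
$$\tfrac12\Delta\le J\le(\ln2)\Delta.\tag{13}$$

Put $g=\sum_yR_{\tilde Yy}s(X,y)$, so that $\mathbb E[g\mid X,Y]=s$. The conditional variance of $g$ is convex in $s(X,\cdot)\in[-1,1]^m$, and it is at most $\nu-1$ at the vertices of the cube. Hence $\mathbb Eg^2\le\Delta+\nu-1$. By Cauchy–Schwarz,
$$\Delta^2=(\mathbb E[sg])^2=(\mathbb E[\tilde sg])^2\le\tilde\Delta\,(\Delta+\nu-1).$$
Thus $\Delta\le\tilde\Delta+\sqrt{(\nu-1)\tilde\Delta}$. The upper bound follows from (13), since $2\ln2\le\frac32$ and $\sqrt2\ln2\le1$.

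For the converse, let $X$ be constant. The label laws $e_1$ and $(1-\delta)e_1+\delta e_2$ have $\delta/2\le\Delta\le\delta$. So $J\ge\delta/4$, and $\tilde J\le J\le\delta$ by data processing.

If $\nu>1$, consider also the pair $p_\alpha^\pm$ from Appendix E, with $\alpha=\frac12\min\{1,\sqrt{(\nu-1)\delta}\}$. By (12) and (13), $\tilde J\le\delta$. Away from $y_0$ the two laws have disjoint supports, and $\sum_{y\ne y_0}|v_y|\ge\frac12$ because $v\mathbf 1=0$. Hence $\Delta\ge\alpha/2$ and $J\ge\alpha/4$. The better of the two pairs gives the stated lower bound. $\blacksquare$
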